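# Roughness Signatures of One-Dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The roughness signature function of Christensen (2024) is used to decide whether an observed process is rough, has jumps, or both. We ask which signatures can be produced by a process with neither jumps nor memory, that is, by a continuous strong Markov process on the line. For spatially periodic diffusions we give a complete answer. A curve $h$ occurs if and only if $q\mapsto h(1/q)$ is non-negative and concave with slopes in $[0,1]$, and $h(2)\le 1/2$. Every such curve is also the signature of a stationary ergodic diffusion. This includes the signatures of rough processes, of pure-jump processes, and of their sums. For each $H<1/2$ we also exhibit a diffusion whose power variations obey the law of large numbers of a fractional Brownian motion with Hurst index $H$, with other constants. The main tool is a law of large numbers for power variations that requires no regularity of the scale function or the speed measure.

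**Keywords:** Rough volatility, Power variation, One-dimensional diffusion, Speed measure, Activity signature, Multifractal inverse problem.

## 1 Introduction

In this paper, we determine the curves that a one-dimensional diffusion can display as its roughness signature function. This statistic was introduced by Christensen (2024), building on Todorov and Tauchen (2010) and Corcuera et al. (2013). It compares the realized $p$-th power variations of a path at two lags, and is plotted against $p$. Christensen obtains three limits:

- the constant $H$, for a Brownian semi-stationary process of roughness $H$;
- $\min(1/\beta,1/p)$, for a pure-jump process of activity $\beta$;
- $\min(H,1/p)$, for the sum of a rough process and a jump process.

A level below $1/2$ is accordingly read as roughness, and a branch $1/p$ as jumps.

This reading presupposes one of the three models. Consider instead a continuous, time-homogeneous, strong Markov process on the line. If it solves a non-degenerate stochastic differential equation with smooth coefficients, its signature is the constant $1/2$. What else is possible when the scale function and the speed measure are arbitrary?

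We show that the signatures of periodic diffusions are exactly the lower envelopes of curves $\gamma+c/p$, with $\gamma\ge0$ and $0\le c\le1$, that are at most $1/2$ at $p=2$. Of the three limits above, only a constant larger than $1/2$ is excluded. In particular, the scaling of moments that led Gatheral et al. (2018) to fractional models can hold in the limit of vanishing lag for a Markov process with one state variable.

Several lines of work are related. The closest is the inverse problem of multifractal analysis. Jaffard (2000) and Barral (2015) obtain functions and measures with prescribed concave scaling exponents; see Seuret (2020) for a survey. Apart from the bound at $p=2$, our condition is the analogue of Jaffard's admissibility condition. Those results prescribe logarithmic growth rates, for objects that can be designed scale by scale. Here the path must be generated by a fixed Markov dynamics. We also need ratios of power variations to converge as the mesh tends to zero through all real values, and this does not follow from a growth rate. Our device of inserting copies of a construction into its own gaps has a precedent in Buczolich and Seuret (2014).

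In finance, Markov models are known to imitate roughness over a bounded range of lags (Rogers, 2019), or as the number of factors grows (Abi Jaber and El Euch, 2019). Estimation error can imitate it too (Cont and Das, 2024). Our processes have one factor and are observed without error, and the imitation persists as the mesh vanishes.

Anomalous scaling of one-dimensional diffusions is itself classical; see Kawazu and Kesten (1984) for random media, and Fujita (1987) and Kigami (2009) for self-similar speed measures. Our monofractal example is a process of the latter kind, written in an adapted coordinate. We analyse it by the renewal method of Kigami and Lapidus (1993). What we add for this example is the exact behaviour of its power variations.

Laws of large numbers for power variations are available for Itô semimartingales (Jacod, 2008) and for Brownian semi-stationary processes (Corcuera et al., 2013). The pathwise theory of Cont and Das (2026) needs no model, but assumes Hölder regularity and two-sided bounds on local power sums. We know of no earlier law of large numbers that covers all powers with arbitrary scale and speed, and of no earlier description of the possible signatures.

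Section 2 introduces the processes. Section 3 states the results, and Section 4 applies them to the curves reported for volatility. Section 5 concludes. All proofs are in the appendix.

## 2 One-Dimensional Diffusions

### 2.1 Setup

Under $P_y$, let $W$ be a Brownian motion with generator $d^2/dy^2$ started at $y$. Let $\Lambda_u(\cdot)$ be its continuous occupation density at time $u$. For a non-zero Radon measure $m$ on $\mathbb R$, define
$$
A_u=\int\Lambda_u\,dm,\qquad \sigma_t=\inf\{u:A_u>t\},\qquad Y_t=W_{\sigma_t}.
$$
We call $A$ the clock. Given a continuous non-decreasing function $f$, the observed process is
$$
X_t=f(Y_t).
$$
If $m$ has full support and $f$ is strictly increasing, then $X$ is a regular continuous strong Markov process with scale function $f^{-1}$. Every recurrent regular diffusion on an open interval has this form (Itô and McKean, 1965).

### 2.2 Assumptions

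**Assumption 2.1.** The measure $m$ has full support, $f$ is continuous and strictly increasing, and both $m$ and $df$ are invariant under $y\mapsto y+1$.

We then call $X$ a *periodic diffusion*. We work under the finite measure $Q=\int_{[0,1)}P_y\,m(dy)$, and write $Q[\cdot]$ for the integral. Convergence in probability refers to $Q$ after normalization. Under $Q$, the process $Y$ modulo $1$ is stationary and reversible, so $X$ has stationary increments.

Periodicity places no restriction on the local structure of $m$ and $f$. Its purpose is to remove effects from the ends of the range of the path.

### 2.3 Power Variation

Fix $T>0$. For $p>0$, an integer lag $\nu\ge1$ and a mesh $\Delta>0$, put
$$
V(p,\nu,\Delta)=\sum_{i=\nu}^{\lfloor T/\Delta\rfloor}|X_{i\Delta}-X_{(i-\nu)\Delta}|^p .
$$
Its behaviour will be described by a measure on $[0,1)$ and its total mass,
$$
\mu^p_t(dy)=E_y|X_t-X_0|^p\,m(dy),\qquad M_p(t)=Q\big[|X_t-X_0|^p\big],
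$$
and by the local time $L(y)=\sum_{k\in\mathbb Z}\Lambda_{\sigma_T}(y+k)$. The function $L$ is continuous and periodic. For periodic $g\ge0$ it satisfies
$$
\int_0^Tg(Y_s)\,ds=\int_{[0,1)}gL\,dm. \tag{2.1}
$$

## 3 Signature Functions of Diffusions

### 3.1 Definition

For $\nu\ge2$, the roughness signature function is
$$
\hat H(p,\nu,\Delta)=\frac{\log V(p,\nu,\Delta)-\log V(p,1,\Delta)}{p\log\nu}.
$$
We set it to zero if one of the two sums vanishes. We say that $X$ *has signature* $h:(0,\infty)\to\mathbb R$ if, for every $p>0$, $\hat H(p,2,\Delta)\to h(p)$ in probability as $\Delta\to0$.

We call $h$ *admissible* if, for some non-empty set $\mathcal K\subset[0,1]\times[0,\infty)$,
$$
h(p)=\inf_{(c,\gamma)\in\mathcal K}\Big(\gamma+\frac cp\Big)\quad\text{for all }p>0,\qquad\text{and}\qquad h(2)\le\frac12 .
$$
Equivalently, $q\mapsto h(1/q)$ is non-negative and concave with slopes in $[0,1]$, and $h(2)\le1/2$.

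### 3.2 Asymptotic Results

Our main result is the following.

**Theorem 3.1.**

1. *If a periodic diffusion has signature $h$, then $h$ is admissible.*
2. *For every admissible $h$ there is a periodic diffusion such that $\hat H(p,\nu,\Delta)\to h(p)$ in probability as $\Delta\to0$, for all $p>0$, $\nu\ge2$ and $T>0$.*

The diffusions built for part 2 are very inhomogeneous in space. For a flat signature there is a homogeneous example, with exact power laws.

**Theorem 3.2.** *For every $H\in(0,1/2)$ there are a periodic diffusion with non-atomic $m$ and constants $\alpha_p\in(0,\infty)$ such that, for all $p>0$, $\nu\ge1$ and $T>0$,*
$$
M_p(t)\sim\alpha_p\,t^{pH}\quad(t\to0),\qquad\quad \Delta^{1-pH}V(p,\nu,\Delta)\xrightarrow{\ \mathbb P\ }\alpha_p\,\nu^{pH}\,T\quad(\Delta\to0).
$$

By Kolmogorov's criterion, this process is Hölder continuous of every order below $H$. Its $1/H$-th variation along uniform grids is a positive multiple of time.

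Volatility is usually modelled as stationary, and both constructions can be made so.

**Corollary 3.1.** *The limits in probability in Theorem 3.1(2) and Theorem 3.2 are also attained by stationary, reversible, ergodic diffusions on $\mathbb R$.*

All of these results rest on the following law of large numbers.

**Theorem 3.3.** *For every periodic diffusion and every $p>0$,*
$$
t\,M_{2p}(t)/M_p(t)^2\to0\qquad(t\to0). \tag{3.1}
$$
*Moreover, for every $\nu\ge1$,*
$$
\frac{\Delta\,V(p,\nu,\Delta)-\int L\,d\mu^p_{\nu\Delta}}{M_p(\nu\Delta)}\to0\quad\text{in }L^2(Q)\qquad(\Delta\to0). \tag{3.2}
$$

The estimate (3.1) says that a power variation is never carried by boundedly many increments. It is also the source of the constraint $c\le1$. The constraint $h(2)\le1/2$ comes from reversibility.

## 4 Discussion

The standard signatures correspond to the following sets $\mathcal K$.

| Usual reading | $h(p)$ | $\mathcal K$ | Periodic diffusion? |
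|---|---|---|---|
| Rough and continuous | $H<1/2$ | $\{(0,H)\}$ | yes |
| Pure-jump, activity $\beta\in(0,2)$ | $\min(1/\beta,1/p)$ | $\{(0,1/\beta),(1,0)\}$ | yes |
| Compound Poisson | $1/p$ | $\{(1,0)\}$ | yes |
| Rough or Brownian, with jumps | $\min(H,1/p)$ | $\{(0,H),(1,0)\}$ | yes |
| Smoother than Brownian | $H>1/2$ | $\{(0,H)\}$ | no |

Christensen (2024) reports a nearly flat curve at about $0.1$ for realized volatility, and a curve close to $\min(1/2,1/p)$ for the VIX. Each of these shapes is the exact limit for a stationary continuous Markov process, at every lag. So the first does not by itself imply memory, and the second does not by itself imply jumps. This does not contradict the limit theorems of that paper, because our diffusions lie outside its model classes.

The position of the kink can mislead as well. For $h=\min(1/\beta,1/p)$ with $\beta<2$, the construction in Appendix A.4 has $\gamma_0=0$. Lemma A.4(a) and (A.10) then give $V(p,1,\Delta)\to\infty$ in probability for every $p$. The signature suggests activity $\beta$, while the true activity index is infinite.

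## 5 Conclusion

We have characterized the signatures of periodic diffusions, and shown that each of them is also attained by a stationary diffusion. Conclusions about jumps or memory that are drawn from the limiting curve therefore depend on the assumed model class.

Two questions remain open. First, we prove the necessity of admissibility only for periodic diffusions. For a general diffusion the power variation may be dominated by the extreme levels of the path, and our argument does not cover that case. Second, we do not know whether a diffusion can satisfy Theorem 3.2 with $\alpha_p$ equal to the Gaussian absolute moments.

## Appendix A: Proofs

Throughout, $t$ is small and $\lambda=\log(1/t)$. Positive constants $C$ and $\kappa$ may change from line to line. They may depend on $p$ and on the diffusion, but not on $t$.

### A.1 Preliminaries

In this subsection $m$ is any non-zero Radon measure, and $f$ is continuous and non-decreasing. Let $R_t=\{W_u:u\le\sigma_t\}$, let $|R_t|$ be its length, and let $D_t(f)$ be the oscillation of $f$ on $R_t$.

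We use the following standard facts (Itô and McKean, 1965; Kotani and Watanabe, 1982). The process $Y$ is an $m$-symmetric Markov process on the support of $m$. It has a transition density with respect to $m$, and its semigroup preserves monotone functions. Let $\xi$ be an independent exponential time with mean $t$. The equation $t\,du'=u\,dm$ has positive convex solutions $\psi$, non-decreasing, and $\phi$, non-increasing, such that for $x\le y$
$$
P_x(y\in R_\xi)=\frac{\psi(x)}{\psi(y)},\qquad P_y(x\in R_\xi)=\frac{\phi(y)}{\phi(x)},\qquad P_x(Y_\xi\in dy)=\frac{\psi(x)\phi(y)\,m(dy)}{t(\psi'\phi-\psi\phi')}. \tag{A.1}
$$
Derivatives are right derivatives, and the Wronskian $\psi'\phi-\psi\phi'$ is constant. Also, $\int_{(-\infty,a]}\psi\,dm=t\psi'(a)$ and $\int_{(a,\infty)}\phi\,dm=t|\phi'(a)|$.

**Lemma A.1.**

(i) *For $a\in\mathbb R$ and $\delta>0$, $\int_{(-\infty,a]}P_y(a+\delta\in R_\xi)\,m(dy)\le t/\delta$. For $\delta\le1$, $\int_{[0,2]}P_y(|R_t|\ge\delta)\,m(dy)\le Ct/\delta^2$, with an absolute constant $C$.*

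(ii) *Suppose that $P_a(b\in R_t)$ and $P_b(a\in R_t)$ are at most $1-\kappa$ whenever $f(b)-f(a)=r$. Then*
$$\sup_y\|D_t(f)\|_{L^q(P_y)}\le C_\kappa\, q\,r\qquad(q\ge1).$$
*The hypothesis holds with $\kappa=e^{-2}$ if every such interval $[a,b]$ contains a point $y$ with $m(\{y\})\min(y-a,b-y)\ge t$.*

(iii) *On any measure space, suppose that $\|Z\|_q\le Cqr$ for all $q\ge1$, and that $\mathcal E$ has measure at most $Kt$, where $K\ge1$. Then $\int_{\mathcal E}|Z|^p\le C\lambda^pr^pKt$.*

*Proof.* (i) The first integral equals $t\psi'(a)/\psi(a+\delta)$, which is at most $t/\delta$ by convexity. For the second, cover $[0,2]$ by $O(1/\delta)$ intervals of length $\delta/4$. A range of length $\delta$ extends at least $\delta/4$ beyond the starting interval on one side. Apply the first bound and its mirror image, and use $P(\xi>t)=1/e$.

(ii) The strong Markov property gives $P_y(D_t(f)\ge2jr)\le2(1-\kappa)^j$, which implies the moment bound. For the last claim, put $d=\min(y-a,b-y)$. A crossing of $[a,b]$ visits $y$. The local time then gained at $y$ before leaving $(y-d,y+d)$ is exponential with mean $d/2$. So the clock advances by more than $t$ with probability at least $e^{-2}$.

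(iii) By Hölder's inequality the integral is at most $\|Z\|_{p\lambda}^p(Kt)^{1-1/\lambda}$, and $t^{-1/\lambda}=e$. ∎

**Lemma A.2.** *For a periodic diffusion and $p>1$, the function $M_p$ is non-decreasing. If $m$ is finite and $f$ is bounded, then $t\mapsto\int E_y|X_t-X_0|^p\,m(dy)$ is non-decreasing for every $p>0$.*

*Proof.* For $a<b$, let $\pi_t(a,b)=\int_{(-\infty,a]}P_y(Y_t>b)\,m(dy)$. This is finite by Lemma A.1(i). The function $v(y)=P_y(Y_s>b)$ is non-decreasing, and
$$
\pi_{s+u}(a,b)-\pi_s(a,b)=\int_{(-\infty,a]}E_y[v(Y_u)-v(y)]\,m(dy).
$$
The part with $Y_u\le a$ vanishes by symmetry, and the rest is non-negative. So $\pi_t(a,b)$ is non-decreasing in $t$.

For $p>1$, symmetry and Fubini's theorem show that the moment in question equals
$$
2p(p-1)\iint_{a<b}(f(b)-f(a))^{p-2}\,\pi_t(a,b)\,df(a)\,df(b),
$$
with $a$ restricted to $[0,1)$ in the periodic case. This is non-decreasing in $t$.

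For $p\le1$ and finite $m$, write $|x|^p=C\int_0^\infty(1-\cos zx)z^{-1-p}dz$. By the spectral theorem applied to $e^{izf}$, the integral $\int E_y\cos(z(X_t-X_0))\,m(dy)$ is non-increasing in $t$. ∎

### A.2 Proof of Theorem 3.3

Let $S_r$ be the first time at which $|X-X_0|=r$, and put
$$
\omega=\omega(t)=\inf\{r>0:\ \sup\nolimits_yP_y(S_r\le t)\le1/2\}.
$$
Then $\omega>0$ because $X$ is not constant on $[0,t]$, and $\omega<\infty$ by periodicity.

*Step 1: increments much larger than $\omega$ do not matter.* Take $r=2\omega$. By continuity and the strong Markov property, for $k\ge0$,
$$
P_y(S_{(k+2)r}\le t)\le2^{-k}P_y(S_{2r}\le t)\le2^{1-k}P_y(|X_t-X_0|>r).
$$
Hence all moments are finite. Summing over the ranges $(k+2)r<|X_t-X_0|\le(k+3)r$ gives
$$
M_q(t)\le C_{p,q}\,\omega^{q-p}M_p(t)\qquad(q>p). \tag{A.2}
$$

*Step 2: increments of order $\omega$ are frequent.* We claim that
$$
t^{-1}Q(|X_\xi-X_0|>\omega/20)\to\infty. \tag{A.3}
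$$
Some starting point has $P_y(S_{\omega/2}\le t)>1/2$. After a reflection if necessary, there is thus an interval $I=[x_0,x_0+\omega/2]$ that $X$, started at $x_0$, crosses by time $t$ with probability above $1/4$. So for $x<x'$ in $I$, the process started at $x$ hits $x'$ before $\xi$ with probability at least $1/(4e)$.

Call $x$ *slow* if, starting from $X_0=x$, the event $|X_\xi-x|>\omega/20$ has probability at most $1/20$. Suppose that $x,x'\in I$, that $x'$ is slow, and that $x'-x>\omega/10$. Since $\xi$ is memoryless, starting from $x$ we have $X_\xi-x>\omega/20$ with probability at least $\frac1{4e}\cdot\frac{19}{20}>\frac1{20}$. So $x$ is not slow.

The slow points of $I$ therefore form a set of diameter at most $\omega/10$. Hence $I$ contains an open interval $J$ of length $\omega/5$ without slow points. Write its midpoint as $f(a)$. For all $y\le a$,
$$
P_y(Y_\xi>a)\le20\,P_y(|X_\xi-X_0|>\omega/20).
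$$
Indeed, if $f(y)\in J$ the right side exceeds $1$, and otherwise $Y_\xi>a$ forces an increment larger than $\omega/10$.

Integrate over $(a-1,a]$. By (A.1) and Lemma A.1(i),
$$
20\,Q(|X_\xi-X_0|>\omega/20)\ \ge\ \int_{(-\infty,a]}P_y(Y_\xi>a)\,m(dy)-t\ =\ t\Big(\frac{\psi(a)}{\psi'(a)}+\frac{\phi(a)}{|\phi'(a)|}\Big)^{-1}-t .
$$
Fix $\eta>0$. The ratios $\psi(a-\eta)/\psi(a)$ and $\phi(a+\eta)/\phi(a)$ are probabilities of crossing an interval of length $\eta$ before $\xi$. Modulo $1$, each such interval contains one of finitely many fixed intervals, whose crossing times are almost surely positive. So both ratios tend to $0$ as $t\to0$, uniformly in $a$. By convexity, the bracket above is then at most $4\eta$ for small $t$. As $\eta$ is arbitrary, (A.3) follows.

*Step 3: proof of (3.1).* Let $p>1$. Minkowski's inequality gives $M_p(kt)\le k^pM_p(t)$ for integers $k\ge1$. With Lemma A.2 this yields $Q[|X_\xi-X_0|^p]\le CM_p(t)$. So (A.3) implies
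$$M_p(t)/(t\omega^p)\to\infty .$$
By (A.2) with $q=2$, the same holds for $p\le1$. Now (A.2) with $q=2p$ gives $tM_{2p}/M_p^2\le Ct\omega^p/M_p\to0$.

*Step 4: proof of (3.2).* Let $t=\nu\Delta$ and $g(y)=E_y|X_t-X_0|^p$. By Jensen's inequality, $\|g\|^2:=\int_{[0,1)}g^2dm\le M_{2p}(t)$.

The variables $|X_{i\Delta}-X_{(i-\nu)\Delta}|^p-g(Y_{(i-\nu)\Delta})$ are orthogonal when their indices differ by at least $\nu$. Their sum, multiplied by $\Delta$, therefore has squared norm at most $C\Delta M_{2p}(t)$.

It remains to compare a Riemann sum with an integral, which we do by a spectral argument as in Altmeyer and Chorowski (2018). By reversibility, $Q[g(Y_s)g(Y_{s'})]=\int e^{-z|s-s'|}\varrho(dz)$ for a measure $\varrho$ on $[0,\infty)$ of mass $\|g\|^2$. Put $\chi_i=\int_{i\Delta}^{(i+1)\Delta}(g(Y_{i\Delta})-g(Y_s))\,ds$. Then $Q[\chi_0^2]\le4\Delta^2\|g\|^2$, and for $j\ge1$
$$
|Q[\chi_0\chi_j]|\le\Delta^2\int e^{-z(j-1)\Delta}(1-e^{-z\Delta})^2\,\varrho(dz).
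$$
The sum of these bounds over $j$ is at most $\Delta^2\|g\|^2$. So the sum of the $\chi_i$ over $0\le i\le\lfloor T/\Delta\rfloor-\nu$ has squared norm at most $C\Delta\|g\|^2$. The part of $[0,T]$ left uncovered has length at most $\nu\Delta$, and contributes at most $\nu\Delta\|g\|$ in norm.

By (2.1), the numerator in (3.2) thus has squared norm at most $C\Delta M_{2p}(\nu\Delta)$. Now apply (3.1). ∎

### A.3 Proof of Theorem 3.1(1)

Put $\zeta(p)=ph(p)$. A regular diffusion reaches any given point before any given positive time with positive probability (Bruggeman and Ruf, 2016). If $Y$ reaches $Y_0+2$ before $T$, then $L>0$ everywhere, by the Ray–Knight theorem. So for some $K$, the event $\mathcal E=\{1/K\le L\le K\text{ everywhere}\}$ has positive probability.

On $\mathcal E$, the quantity $Z_t=\int L\,d\mu^p_t$ lies between $M_p(t)/K$ and $KM_p(t)$. By (3.2) and the hypothesis,
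$$
U_k:=\log_2\big(Z_{2^{1-k}}/Z_{2^{-k}}\big)\to\zeta(p)\quad\text{in probability on }\mathcal E.
$$
On $\mathcal E$, each $U_k$ differs from a deterministic number by at most $2\log_2K$. The $U_k$ are therefore uniformly bounded on $\mathcal E$, and their conditional means given $\mathcal E$ converge to $\zeta(p)$. Averaging over $k$ and telescoping gives
$$
\zeta(p)=-\lim_{k\to\infty}k^{-1}\log_2M_p(2^{-k}).
$$
Thus $\zeta$ is concave, by Hölder's inequality. It is non-negative, because $M_p$ is bounded near $0$. By (3.1), $\zeta(2p)-1\ge2(\zeta(p)-1)$.

Let $c+\gamma p$ be a supporting line of $\zeta$ at a point $p_1$. Since $\zeta\ge0$, we have $c,\gamma\ge0$. Iterating the last inequality,
$$
c+\gamma2^kp_1-1\ \ge\ \zeta(2^kp_1)-1\ \ge\ 2^k(c+\gamma p_1-1),
$$
so $c\le1$. Hence $h$ is an infimum of the required form.

Finally, let $u=\sin\big(2\pi f/(f(1)-f(0))\big)$, which is periodic and not constant. By the spectral theorem, $t^{-1}Q[(u(Y_t)-u(Y_0))^2]$ is positive and non-increasing in $t$. Hence $M_2(t)\ge\kappa t$ for $t\le1$, and $\zeta(2)\le1$. ∎

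### A.4 Proof of Theorem 3.1(2)

We build one block, choose sizes for countably many copies of it, and place the copies so far apart that they barely interact. The construction does not depend on $p$. In the estimates, $p>0$ is fixed.

**The lines.** Let $\zeta(p)=ph(p)$. Let $\mathcal K$ be the closed convex set of all $(c,\gamma)\in[0,1]\times[0,\infty)$ whose line $c+\gamma p$ lies above $\zeta$. Choose $(c,\gamma_0)\in\mathcal K$ with $c+2\gamma_0=\zeta(2)\le1$, and put $c_0=1-2\gamma_0$. Then $0\le\gamma_0\le1/2$ and $(c_0,\gamma_0)\in\mathcal K$.

If every point of $\mathcal K$ has first coordinate $1$, then $\gamma_0=0$ and $\zeta\equiv1$, and we put $\mathcal J=\{0\}$. Otherwise, the points with $0<c<1$ and $\gamma>0$ are dense in $\mathcal K$. Take a dense sequence $(c_j,\gamma_j)$ of such points, labelled by a set of positive integers so sparse that $\min(c_j,1-c_j,\gamma_j)\ge1/j$. Let $\mathcal J$ consist of these labels and $0$. In both cases
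$$
\zeta=\inf_{j\in\mathcal J}\zeta_j,\qquad \zeta_j(p)=c_j+\gamma_jp .
$$
From now on $j$ ranges over $\mathcal J$.

**The block.** Let $F\subset[0,2]$ be compact and nowhere dense, with Lebesgue measure $1$. Let $f_*(y)$ be the Lebesgue measure of $F\cap(-\infty,y]$. This function is $1$-Lipschitz and locally constant off $F$. For $k\ge1$ put
$$
\tau_k=k^{-2}2^{-k/\gamma_0}\ \text{ if }\gamma_0>0,\qquad\quad\tau_k=2^{-k^4}\ \text{ if }\gamma_0=0 .
$$
For each odd multiple $d\in(0,1)$ of $2^{-k}$, choose a point of $F$ at which $f_*=d$, and give it mass $2^k\tau_k$. We call it an atom of order $k$. These atoms form a finite measure $m_*$.

Let $G(u)=\int E_y|X_u-X_0|^p\,m_*(dy)$ for the pair $(m_*,f_*)$. This function is positive and bounded, and it is non-decreasing by Lemma A.2.

Define $\rho(u)=2^{-k}$, where $k$ is the largest index with $\tau_k\ge u$, and put $\rho(u)=1$ if there is none. Directly from the definition,
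$$
\rho(t)\ge t^{\gamma_0}e^{-C\lambda^{1/4}},\qquad \rho(u)\le C\lambda\min(1,u)^{\gamma_0}\ \ (u\ge t),\qquad\rho(u)\le Ce^{-\kappa(\log1/u)^{1/4}}\ \ (u\le1). \tag{A.4}
$$

**Lemma A.3.** $G(t)\le t^{\zeta_0(p)}e^{C\lambda^{1/4}}$.

*Proof.* Let $\rho(t)=2^{-k}$. An interval on which $f_*$ increases by $4\cdot2^{-k}$ contains an atom of order $k$ at distance at least $2^{-k}$ from both ends. By Lemma A.1(ii), $\|D_t(f_*)\|_q\le Cq\rho(t)$.

If $Y_t\ne Y_0$, then either one of these two points is an atom of order above $k$, or $|R_t|\ge2^{-k}$. By stationarity and Lemma A.1(i), this event has measure at most
$$
\sum_{l>k}4^l\tau_l+Ct4^k\ \le\ Ck4^k\tau_{k+1}+Ct4^k\ \le\ C\lambda\,t\,\rho(t)^{-2}.
$$
Lemma A.1(iii) gives $G(t)\le C\lambda^{p+1}t\rho(t)^{p-2}$. Now use (A.4) and $\zeta_0(p)=1+\gamma_0(p-2)$. ∎

**The sizes.** A copy of type $j$ and level $x$ has mass factor $w$, height $\ell$ and width factor $s=e^{-x}/w$, where
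$$
\big(w(j,x),\ \ell(j,x)\big)=\begin{cases}\big(e^{-c_jx},\ e^{-\gamma_jx-j^3}\big)&j\ge1,\\[2pt] \big(e^{-c_0x-x^{1/4}},\ e^{-\gamma_0x+\sqrt x}\big)&j=0,\ \gamma_0>0,\\[2pt] \big(e^{-x+\sqrt x},\ e^{-x^{1/4}}\big)&j=0,\ \gamma_0=0.\end{cases}
$$
There is an integer $x_*\ge4$ such that, for $x\ge\max(x_*,j^2)$, the height is decreasing in $x$ and
$$
w\le e^{-x^{1/4}},\qquad\ell\le e^{-x^{1/4}},\qquad s\le e^{-\sqrt x}. \tag{A.5}
$$
For $j\ge1$ this follows from $x/j\ge\sqrt x$.

List the pairs $(j,x)$ with $x\ge\max(x_*,j^2)$ and $x^2\in\mathbb N$ as $(j_n,x_n)_{n\ge1}$, in order of increasing $x$. Write $w_n,\ell_n,s_n$ for their sizes, and put $\theta_n=w_ns_n=e^{-x_n}$. Since $n\le x_n^3$, all three sizes are at most $e^{-n^{1/12}}$. Define
$$
B(t)=\sum_nw_n\ell_n^p\,G(t/\theta_n),\qquad\quad\Gamma(t)=\sup_n\ \ell_n\,\rho(t/\theta_n).
$$

**Lemma A.4.** *As $t\to0$:*

(a) *$B(t)\ge t^{\zeta_0(p)}e^{\kappa\sqrt\lambda}$, and each single term of $B(t)$ is $o(B(t))$;*

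(b) *$t\,\Gamma(t)^p\le e^{-\sqrt\lambda/2}B(t)$;*

(c) *$B(at)/B(t)\to a^{\zeta(p)}$ for every $a>0$.*

*Proof.* In (a) and (b), let $x=\lfloor\lambda\rfloor$. For every $j$ with $j^2\le x$,
$$
B(t)\ge G(1/e)\,w(j,x)\,\ell(j,x)^p. \tag{A.6}
$$

(a) Take $j=0$ in (A.6), and compare with Lemma A.3.

(b) Let $\ell^*=\max_{j^2\le x}\ell(j,x)$, so that $\ell^*\ge\ell(0,x)\ge t^{\gamma_0}e^{-\lambda^{1/4}}$. We claim that for every $n$
$$
\ell_n\min(1,t/\theta_n)^{\gamma_0}\le\max(\ell^*,t^{\gamma_0}).
$$
There are three cases.

- If $j_n^2>x$, then $\ell_n\le e^{-\lambda^{3/2}}\le t^{\gamma_0}$.
- If $j_n^2\le x$ and $x_n\ge\lambda$, then $\ell_n\le\ell^*$ by monotonicity.
- If $j_n^2\le x$ and $x_n<\lambda$, the left side is a value of $z\mapsto\ell(j_n,z)e^{-\gamma_0(\lambda-z)}$. This function is monotone on $[0,\lambda]$, and its end values are at most $t^{\gamma_0}$ and $\ell^*$.

With (A.4), the claim gives $\Gamma(t)\le C\lambda e^{\lambda^{1/4}}\ell^*$. On the other hand, (A.5) gives $w(j,x)\ge te^{\sqrt x}$, so (A.6) yields $B(t)\ge\kappa te^{\sqrt\lambda}(\ell^*)^p$. This proves (b).

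(c) Put $\Sigma(x)=\sum_{j^2\le x}w(j,x)\ell(j,x)^p$, and fix $\delta>0$. Since $\zeta=\inf_j\zeta_j$, we have $\Sigma(x)\ge e^{-(\zeta(p)+\delta/2)x}$ for large $x$. So the terms with $\zeta_j(p)>\zeta(p)+\delta$ have sum $o(\Sigma(x))$. The same holds for the terms with $j^2>x/2$, because of the factor $e^{-pj^3}$. When $x$ changes by a bounded amount $b$, each remaining term is multiplied by $e^{-\zeta_j(p)b}(1+o(1))$, uniformly in $j$. As $\delta$ is arbitrary,
$$
\Sigma(x+b)/\Sigma(x)\to e^{-\zeta(p)b}\qquad(x\to\infty), \tag{A.7}
$$
locally uniformly in $b$. Now compare
$$
B(t)=\sum_{k\ge x_*^2}\Sigma(\sqrt k)\,G(te^{\sqrt k})\qquad\text{with}\qquad \bar B(t)=\int_{x_*}^\infty2x\,\Sigma(x)\,G(te^x)\,dx .
$$
Integrating over $[\lambda-1,\lambda]$ shows that $\bar B$ also satisfies the lower bound in (a). By Lemma A.3, any bounded range of levels therefore contributes a vanishing fraction of $B$ and of $\bar B$.

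A shift of the integration variable and (A.7) now give $\bar B(at)/\bar B(t)\to a^{\zeta(p)}$. Moreover, $G$ is monotone, $\int_{\sqrt k}^{\sqrt{k+1}}2x\,dx=1$, and $\sqrt{k+1}-\sqrt k\to0$. So for every $\delta>0$,
$$
(1-o(1))\,\bar B(te^{-\delta})\le B(t)\le(1+o(1))\,\bar B(t).
$$
Hence $B\sim\bar B$, and (c) follows. ∎

**The diffusion.** We place infinitely many families of copies. Family $i$ has a base point $z_i$ and consists of the blocks $(i,n)$ with $n\ge n_i$. Block $(i,n)$ is the image of $(w_nm_*,\ 2^{-i}\ell_n\,df_*)$ under $y\mapsto z_i+1/n+s_ny$, repeated with period $1$. Its carrier is $z_i+1/n+s_nF+\mathbb Z$.

We choose $z_i$ and $n_i$ inductively. The closure of the carriers of the families before $i$, together with $\mathbb Z$, is nowhere dense. Pick $z_i$ in the $i$-th rational subinterval of $(0,1)$, at a distance $d_i>0$ from that set. Then pick $n_i\ge\max(i,4/d_i)$ so large that $8s_n<n^{-2}$ for $n\ge n_i$. This has two consequences.

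- At most $n$ blocks have second index $n$.
- Distinct copies of blocks with second index at most $N$ have carriers more than $N^{-2}/2$ apart.

Let $m$ and $df$ be the sums over all blocks. Both are finite on a period, and $df$ has no atoms. Both have full support, because the $z_i$ are dense. So Assumption 2.1 holds.

**Proposition A.1.** *For every continuous periodic function $\varphi$,*
$$
\frac1{B(t)}\int\varphi\,d\mu^p_t\to\sum_i2^{-ip}\varphi(z_i)\qquad(t\to0).
$$

*Proof.* Call a quantity *negligible* if it is $o(t^K)$ for every $K$. By Lemma A.4(a), negligible quantities are $o(B(t))$.

Let $N=\lceil\lambda^{120}\rceil$, and let $(\tilde m,\tilde f)$ be the sum of the at most $N^2$ blocks with $n\le N$. We build the corresponding process from the same $W$, and mark its objects with a tilde. Per period, the discarded blocks have total mass and total height at most $C\sum_{n>N}ne^{-n^{1/12}}\le e^{-\lambda^9}$.

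*Step 1: moment bounds.* Fix one atom of block $(1,n_1)$, and let $u$ be smaller than its mass. Every interval of length $3$ contains a translate of this atom at distance at least $1$ from its ends. By Lemma A.1(ii), $|R_u|$ and $|\tilde R_u|$ have $L^q(P_y)$ norm at most $Cq$, uniformly in $y$ and $N$.

Let $f_{i,n}$ be the distribution function of the height measure of a retained block. Then
$$
\sup_y\|\tilde D_u(f_{i,n})\|_{L^q(P_y)}\le Cq\,\ell_n\,\rho(u/\theta_n). \tag{A.8}
$$
If $\rho(u/\theta_n)<1$, this is the first step of the proof of Lemma A.3, rescaled. If $\rho(u/\theta_n)=1$, an interval on which $f_{i,n}$ increases by four heights has length at least $3$, and we use the fixed atom. The bound (A.8) also holds for a single copy of the block in isolation. Summing over the blocks,
$$
\sup_y\|\tilde D_u(\tilde f)\|_{L^q(P_y)}\le CqN^2\,\Gamma(u). \tag{A.9}
$$

*Step 2: truncation.* Let $Z=f(W_{\sigma_t})-f(W_0)$ and $\tilde Z=\tilde f(W_{\tilde\sigma_t})-\tilde f(W_0)$. Then
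$$
|Z-\tilde Z|\le e^{-\lambda^9}(1+|R_t|)+|\tilde f(W_{\tilde\sigma_t})-\tilde f(W_{\sigma_t})| .
$$
The difference $t-\tilde A_{\sigma_t}$ is the time that $Y$ spends in discarded blocks up to $t$. By stationarity, its $Q$-integral is at most $te^{-\lambda^9}$. So it exceeds $\eta=e^{-2\lambda^8}$ only on a set of negligible measure.

Off that set, the last term above is at most $\tilde D_\eta(\tilde f)$, computed for the path after $\sigma_t$. By the strong Markov property and (A.9), its $L^q$ norm is at most $CqN^2\Gamma(\eta)$. Treating the levels $x_n\ge\lambda^8$ with (A.5) and the other levels with (A.4), we get $\Gamma(\eta)\le Ce^{-\kappa\lambda^2}$. On the exceptional set we use the Cauchy–Schwarz inequality and Step 1.

Thus $\|Z-\tilde Z\|_{L^q(Q)}$ is negligible for every $q$. Both variables have bounded moments, uniformly in the starting point. It follows that, up to a negligible error,
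$$
\int\varphi\,d\mu^p_t=\int_{[0,1)}\varphi(y)\,E_y|\tilde Z|^p\,\tilde m(dy).
$$

*Step 3: decoupling.* Start $W$ in a copy of a retained block, and let $\delta=N^{-2}/2$. Until its range has length $\delta$, $W$ meets no other retained copy. Up to that moment, the clock and the increments of $\tilde f$ are those of the isolated copy. So the event that the range at clock time $t$ is shorter than $\delta$ is the same for the two systems, and on it the two increments agree.

We bound the contribution of the complementary event by Lemma A.1(i) and (iii). We use (A.9) for the truncated system, and (A.8) for each of the at most $N^2$ isolated copies. As $N$ is of the order of a power of $\lambda$, the total is at most $\lambda^Ct\,\Gamma(t)^p$. By Lemma A.4(b), this is $o(B(t))$.

By Brownian scaling, the isolated copy $(i,n)$ has $p$-th moment $2^{-ip}w_n\ell_n^pG(t/\theta_n)$. Therefore
$$
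\int\varphi\,d\mu_t^p=\sum_i2^{-ip}\sum_{n_i\le n\le N}\big(\varphi(z_i)+\varepsilon_{i,n}(t)\big)\,w_n\ell_n^pG(t/\theta_n)+o(B(t)),
$$
where $|\varepsilon_{i,n}(t)|$ is at most the modulus of continuity of $\varphi$ at $2/n$.

The terms of $B(t)$ with $n>N$ have negligible sum, and each fixed term is $o(B(t))$. So the inner sum, divided by $B(t)$, is bounded and tends to $\varphi(z_i)$. Dominated convergence in $i$ completes the proof. ∎

We can now finish. Proposition A.1 with $\varphi=1$ shows that $M_p(t)/B(t)$ converges to a positive constant. Apply it again, path by path, with $\varphi=L$. Together with Theorem 3.3 this gives, for every $\nu\ge1$,
$$
\frac{\Delta\,V(p,\nu,\Delta)}{B(\nu\Delta)}\xrightarrow{\ \mathbb P\ }\sum_i2^{-ip}L(z_i). \tag{A.10}
$$
The limit is almost surely positive, because $L$ is continuous and non-zero and the $z_i$ are dense. By Lemma A.4(c), $V(p,\nu,\Delta)/V(p,1,\Delta)\to\nu^{\zeta(p)}$ in probability. ∎

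### A.5 Proof of Theorem 3.2

*Construction.* Put $\theta_0=(1/3)^{1/H}$ and $\theta_1=(2/3)^{1/H}$. On $(0,1)$, the function $a\mapsto\theta_0/a+\theta_1/(1-a)$ is unbounded and has minimum $(\sqrt{\theta_0}+\sqrt{\theta_1})^2<1$. So there are $a_0,a_1>0$ with sum $1$ such that the numbers $b_i=\theta_i/a_i$ also have sum $1$.

Divide $[0,1]$ repeatedly in the proportions $b_0:b_1$. This gives a cell $I_v$ for each binary word $v$. Write $a_v$ and $\theta_v$ for the products along $v$. Define
$$m(I_v)=a_v,\qquad df(I_v)=\theta_v^H,$$
and extend both periodically. They are non-atomic measures with full support.

The product of the length and the mass of $I_v$ is $\theta_v$. So, until it leaves $I_v$, the process is a copy of the process in $[0,1]$, with time multiplied by $\theta_v$ and increments of $X$ multiplied by $\theta_v^H$.

*Order of the moments.* Choose $u_0>0$ so that $Y$, started at $b_0$, stays in $(0,1)$ up to time $u_0$ with probability at least $1/2$. For small $t$, tile the line by cells with $\theta_0u_0<t/\theta_v\le u_0$. Crossing such a cell takes longer than $t$ with probability at least $1/2$. For a suitable $C$, every interval on which $f$ increases by $Ct^H$ contains one of these cells. By Lemma A.1(ii),
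$$
\sup_y\|D_t(f)\|_{L^q(P_y)}\le Cq\,t^H. \tag{A.11}
$$

Let $M^\circ(u)=Q[|X_u-X_0|^p;\ R_u\subset(0,1)]$. This is positive on $(0,u_0]$, since the transition law has no atoms. It is lower semicontinuous by Fatou's lemma. The same tiling therefore gives
$$
M_p(t)\ge\sum_va_v\theta_v^{pH}M^\circ(t/\theta_v)\ge\kappa\,t^{pH}. \tag{A.12}
$$

*The limit.* Fix a word $v$. A path that starts in $I_v$ and reaches an endpoint by time $t$ either has $D_t(f)>t^{H/2}$, or starts within $f$-distance $t^{H/2}$ of an endpoint. For large $n$, the points within $f$-distance $3^{-n}$ of an endpoint lie in cells of generation $n$ adjacent to it, and these have mass at most $\max(a_0,a_1)^n$.

By (A.11), such paths thus have measure $O(t^{2\epsilon})$ for some $\epsilon>0$. By the Cauchy–Schwarz inequality, they contribute $O(t^{pH+\epsilon})$ to $\mu^p_t(I_v)$. The other paths contribute exactly $a_v\theta_v^{pH}M^\circ(t/\theta_v)$. Using this both for $v$ and for the empty word, we get
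$$
\mu^p_t(I_v)=a_v\theta_v^{pH}M_p(t/\theta_v)+O(t^{pH+\epsilon}). \tag{A.13}
$$
Summing over $v\in\{0,1\}$, we see that the continuous function $\Phi(x)=e^{pHx}M_p(e^{-x})$ satisfies
$$
\Phi(x)=a_0\Phi(x+\log\theta_0)+a_1\Phi(x+\log\theta_1)+O(e^{-\epsilon x}).
$$
So $\Phi1_{[0,\infty)}$ solves a renewal equation whose forcing term is piecewise continuous and decays exponentially. The step law is non-arithmetic, because $\log3/\log(3/2)$ is irrational. By the key renewal theorem (Feller, 1971, Section XI.1), $\Phi(x)$ converges to a finite limit $\alpha_p$ as $x\to\infty$. By (A.12), $\alpha_p>0$.

Now (A.13) gives $t^{-pH}\mu_t^p(I_v)\to\alpha_pm(I_v)$ for every $v$. Hence $t^{-pH}\mu^p_t\to\alpha_pm$ weakly. Since $\int_{[0,1)}L\,dm=T$ by (2.1), Theorem 3.3 gives the stated limit of the power variations. ∎

### A.6 Proof of Corollary 3.1

Keep $m$, $f$ and the formula for the clock, but replace $W$ by the Ornstein–Uhlenbeck process with generator $u''-yu'$. Then $Y$ is a regular recurrent diffusion with the finite speed measure $e^{-y^2/2}m(dy)$. Started from this measure, normalized, it is stationary, reversible and ergodic, and so is $X=f(Y)$.

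The initial law is absolutely continuous with respect to $m$. The stopping time $\sigma_T$ is finite under both dynamics. By Girsanov's theorem and periodicity, the new law of $(X_t-X_0)_{t\le T}$ is therefore absolutely continuous with respect to its law under $Q$. Limits in probability are preserved under such a change of measure. ∎
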